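# Exact cooling conditions for Parallel Simulated Annealing with rounds of unbounded length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Parallel Chain (PC) algorithm on a finite set with symmetric neighbourhoods, boundedly many chains and a deterministic monotone cooling schedule. Suppose that a chain which alone ends a round away from the common starting point is selected with probability bounded below. We prove that the algorithm then converges to the global minima if and only if Hajek's condition holds, whatever the lengths of the rounds. For bounded lengths the assumption is needed only for chains that end at a higher energy, which covers Worst-Wins. Among rules that only compare states, neither assumption can be weakened. For Best-Wins with enough chains, long enough rounds and nearly constant inverse temperature within each round, we obtain a different necessary and sufficient condition.

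**Keywords: Simulated Annealing, Selection, Critical depth, Evolving sets**

## 1 Introduction and Results

Consider a non-constant energy $U$ on a set $X$ of $N$ points, with set of global minima $X_{\min}$. Fix an irreducible kernel $q$ such that $q(x,y)>0$ implies $q(y,x)>0$. Neighbours and paths refer to $q$. The stochastic matrix $p_\beta$ is determined by
$$p_\beta(x,y)=q(x,y)\,e^{-\beta(U(y)-U(x))^+},\qquad x\ne y. \tag{1}$$

Fix deterministic sequences $0\le\beta_0\le\beta_1\le\dots\to\infty$ and $0=t_0<t_1<\dots$. *Round* $n$ consists of the steps $t_n\le t<t_{n+1}$. Its length is $L_n=t_{n+1}-t_n$, and we put
$$b_n=\beta_{t_n},\qquad T_n=p_{\beta_{t_n}}\cdots p_{\beta_{t_{n+1}-1}}.$$
In round $n$ the PC algorithm runs $r(n)\in\{1,\dots,p\}$ independent chains from $X_n$, using $p_{\beta_t}$ at step $t$. It then selects one of their end states as $X_{n+1}$. Both $r(n)$ and the selection may be random and depend on the whole past. The initial distribution is arbitrary. We say that the algorithm *converges* if $P(X_n\in X_{\min})\to1$.

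Meise [M98] considers four rules.

1. *First-Wins* takes the first end state different from $X_n$, if there is one.
2. *Chance-to-anyone* takes each chain with probability bounded below.
3. *Best-Wins* takes an end state of least energy.
4. *Worst-Wins* takes an end state of greatest energy.

Ties are broken uniformly. We shall only need to know how a rule treats a single chain that has moved.

**Definition 1.1** *A rule satisfies $(M_\uparrow)$ if there is $c>0$ with the following property. For every $n$, every past and every $y$ with $U(y)>U(X_n)$, there is an index $i$ such that $y$ is selected with conditional probability at least $c$ when chain $i$ ends at $y$ and all other chains end at $X_n$. Conditions $(M_=)$ and $(M_\downarrow)$ ask the same for the states $y\neq X_n$ with $U(y)=U(X_n)$ and $U(y)<U(X_n)$, respectively.*

Rules 1 and 2 satisfy all three conditions. With two or more chains, Worst-Wins lacks only $(M_\downarrow)$ and Best-Wins lacks only $(M_\uparrow)$.

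For $x\notin X_{\min}$ let $d(x)$ be the least $d\ge0$ such that a path inside $\{U\le U(x)+d\}$ joins $x$ to $\{U<U(x)\}$. Put $d^*=\max_x d(x)$. Hajek's necessary and sufficient condition [H88] for the convergence of a single chain is
$$\sum_{t=0}^\infty e^{-\beta_td^*}=\infty. \tag{2}$$

**Theorem 1.2** *Necessary and sufficient condition. Assume one of the following.*

*a) $(M_\uparrow)$, $(M_=)$ and $(M_\downarrow)$ hold. The lengths $L_n$ are arbitrary.*

*b) $(M_\uparrow)$ holds and $\sup_nL_n<\infty$.*

*Then the PC algorithm converges if and only if (2) holds. If (2) fails, then $\limsup_nP(X_n\in X_{\min})<1$.*

Call a rule *ordinal* if $r(n)=p$ and the probability of selecting chain $i$ depends only on $i$, on the coincidences among $X_n$ and the end states, and on the order of their energies, ties included. For such a rule each condition of Definition 1.1 is a property of the rule itself: it fails when a lone mover of that type is never selected.

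**Theorem 1.3** *Optimality. Consider an ordinal rule with $p\ge2$, and assume one of the following.*

*a) $(M_\uparrow)$ fails and $(L_n)$ is any bounded sequence.*

*b) $(M_=)$ or $(M_\downarrow)$ fails and $(L_n)$ is any non-decreasing unbounded sequence.*

*Then there are a landscape $(X,U,q)$, a starting point and a schedule satisfying (2) for which the algorithm does not converge.*

Thus an ordinal rule obeys Hajek's criterion on all landscapes and for all lengths exactly when it satisfies all three conditions. It does so for all bounded lengths exactly when it satisfies $(M_\uparrow)$.

Best-Wins therefore needs another criterion. The *ascent* of a path is the sum of its positive energy increments. Let $s(x,y)$ be the least ascent of a path from $x$ to $y$. Let $\mathcal A$ consist of the non-empty sets on which $U$ has a constant value $u>\min U$. For $A\in\mathcal A$ put
$$A^\downarrow=\{U\le u\}\setminus A,\qquad J_n(A)=\sum_{x\in A}T_n(x,A^\downarrow),\qquad s(A)=\min_{x\in A,\ y\in A^\downarrow}s(x,y).$$
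Finally let $\theta^*=\max_{A\in\mathcal A}s(A)$, and let $\delta_0$ be the least gap between distinct values of $U$.

**Theorem 1.4** *Best-Wins. There is $L_0$, depending only on $(X,U,q)$, with the following property. Let $p\delta_0>\theta^*$. Assume that for all large $n$ we have $r(n)=p$, $L_n\ge L_0$ and $\beta_{t_{n+1}-1}\le b_n+1$. Then Best-Wins converges if and only if*
$$\sum_nJ_n(A)=\infty\quad\text{for all }A\in\mathcal A.$$
*If the lengths are also bounded, this is equivalent to $\sum_ne^{-b_n\theta^*}=\infty$.*

**Remark 1.5** Theorem 1.6 a) of [M98] proves convergence for rules 1, 2 and 4 when the length is fixed, the variation of $\beta$ within a round tends to zero, and $b_n=\ln(n+1)/m_{\min}$. Here $m_{\min}$ is the least total ascent of a spanning tree directed towards a global minimum. We have $d^*\le m_{\min}$, so Theorem 1.2 contains that result. The ratio is unbounded: on a path with energies $0,2,1,\dots,2,1$ and $k$ ones, $d^*=1$ and $m_{\min}=k$.

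Part b) of Meise's theorem treats Best-Wins for large $p$ and $L$, but only for the homogeneous algorithm. Theorem 1.4 treats the inhomogeneous one. Its thresholds for $p$ and $L$ differ from his and need not be smaller, and we give no criterion below them. However, if Best-Wins is replaced by Worst-Wins with any fixed probability in $(0,1)$ at each selection, Theorem 1.2 a) applies for every $p$ and all lengths.

**Remark 1.6** Tsitsiklis [Ts89] and Trouvé [Tr96] developed a sharp theory for chains whose transition probabilities have order $e^{-\beta k(x,y)}$ with a fixed cost $k$. It applies to a fixed rule with fixed length. Accordingly, the main addition in Theorem 1.2 b) is the comparison in Section 3.4, which identifies the constant as $d^*$. Other parallel schemes are studied in [AG92] and [FS26]; the latter also works with fixed costs.

For growing lengths, as used in [DLS93], there is in general no fixed cost. Moreover, selection may suppress rare transitions from any state that is typically left during a round. Our main contribution is to cover this case and to determine the ordinal rules for which (2) remains the criterion.

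## 2 Estimates for a single round

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the positive constants $c,C$ may depend on the landscape, on $p$ and on constants in the hypotheses. They never depend on $\beta$, on the round or on its length.

Call a state *holding* if it has a neighbour of larger energy. For $\beta\ge1$,
$$p_\beta(x,y)\asymp e^{-\beta(U(y)-U(x))^+}\quad\text{if }q(x,y)>0\text{ or }x=y\text{ is holding}, \tag{3}$$
and $p_\beta(x,y)=0$ otherwise. We allow paths to wait at holding states. Every downhill step ends at a holding state. A *plateau* is a connected component of a level set of $U$. A plateau without a downhill edge contains a holding state.

Let $\pi_\beta$ be the invariant law of $p_\beta$. By the Matrix-Tree Theorem [FW84, Ch. 6, Lemma 3.1], $\pi_\beta(x)$ is proportional to the sum, over spanning trees directed towards $x$, of the products of their transition probabilities. Reversing the branch from $y$ to $x$, as in [M98], gives
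$$\pi_\beta(x)/\pi_\beta(y)\asymp e^{-\beta(U(x)-U(y))},\qquad \pi_\beta(x)p_\beta(x,y)\asymp\pi_\beta(y)p_\beta(y,x). \tag{4}$$
The functions $\pi_\beta(x)$ and $\pi_\beta(x)/\pi_\beta(y)$ are quotients of finite sums of real exponentials. They are therefore monotone for large $\beta$.

For a holding state $z$, the chain *restricted at $z$* lives on the component of $z$ in $\{U\ge U(z)\}$. Moves out of this component are replaced by staying put. Started at $z$, it agrees with the original chain until the latter enters $D_z=\{U<U(z)\}$. The restriction of $p_\beta$ is again of the form (1), and $z$ is a global minimum for it. Hence its diagonal entry and its invariant probability at $z$ are both $\gtrsim1$.

### 2.1 Preparations: a weighted norm

Let $\mu$ be a strictly positive measure on a finite set $E$. List the masses of the non-empty subsets, with multiplicity, as $s_1\le\dots\le s_M$. For $0<\kappa\le1/2$ and $g\ge0$ define
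$$\varphi(r)=\sum_{i=1}^M\kappa^i\min(r,s_i),\qquad \|g\|_\mu=\int_0^\infty\varphi(\mu\{g>\lambda\})\,d\lambda .$$
This Lorentz norm is a combination of values of the Lovász–Simonovits curve [LS90]. Geometric weights were used for consensus systems in [HT13]; see also [BM12], [TN11]. The sets $\{g>\lambda\}$ below are the evolving sets of [MP05].

For $A\ne\emptyset$ and $0\le g\le1$ define the *gain* and the *loss* by
$$G=\int_0^1(\mu\{g>\lambda\}-\mu(A))^+d\lambda,\qquad \Lambda=\int_0^1(\mu(A)-\mu\{g>\lambda\})^+d\lambda .$$

**Lemma 2.1** *The functional $\|\cdot\|_\mu$ is monotone and sublinear, and $\kappa^M\mu(g)\le\|g\|_\mu\le\mu(g)$. For $0\le g\le1$ it is 1-Lipschitz in $\mu$ for the $\ell^1$ distance. The left slope $\sigma\in[\kappa^M,1]$ of $\varphi$ at $\mu(A)$ satisfies*
$$\varphi(r)-\varphi(\mu(A))\le\sigma\big(\kappa(r-\mu(A))^+-(\mu(A)-r)^+\big), \tag{5}$$
*so that $\|g\|_\mu\le\|1_A\|_\mu+\sigma(\kappa G-\Lambda)$. Moreover, for every $x\in E$,*
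$$G-\Lambda=\mu(g)-\mu(A),\qquad G+\Lambda\ge\mu(x)\min(g(x),1-g(x)). \tag{6}$$

**Proof:** Sublinearity follows from
$$\int_0^\infty\min(\mu\{g>\lambda\},s)\,d\lambda=\max\{\nu(g)\mid0\le\nu\le\mu,\ \nu(E)\le s\}.$$
The slopes of $\varphi$ on $[0,\mu(E)]$ lie in $[\kappa^M,1]$, which gives the two bounds. Each $s_i$ and each $\mu\{g>\lambda\}$ is 1-Lipschitz in $\mu$, and $\sum\kappa^i\le1$.

Let $j$ be the first index with $s_j=\mu(A)$. Then $\sigma=\sum_{i\ge j}\kappa^i$, and the right slope is at most $\sum_{i>j}\kappa^i\le\kappa\sigma$. Concavity gives (5). The identity in (6) is the layer-cake formula. The inequality holds because $\lambda\mapsto\mu\{g>\lambda\}$ is non-increasing and drops by at least $\mu(x)$ at $g(x)$. □

### 2.2 Perturbed kernels

Part a) below is a stability statement in the sense of [SZ10], with constants depending on the number of states.

**Lemma 2.2** *For $1\le t\le L$ let $P_t,R_t$ be stochastic matrices on $E$ with $K^{-1}P_t\le R_t\le KP_t$. Let $\mu_t>0$ be an invariant probability of $P_t$, and put $R=R_1\cdots R_L$.*

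*a) If all $\mu_t$ equal $\mu$, then $\mu R\asymp\mu$.*

*b) If $\mu_t(z)\ge\alpha>0$ and $P_t(z,z)\ge\alpha$ for all $t$, then $R(z,z)\ge c-2w$, where $w=\sum_{t<L}|\mu_t-\mu_{t+1}|_1$.*

*The constants depend only on $K$, $|E|$ and $\alpha$.*

**Proof:** Fix $t$ and $A\neq\emptyset$, and put $g=R_t1_A$, $g^0=P_t1_A$. By (6), the gain and loss of $g^0$ with respect to $\mu_t$ are equal. We have $g\le\psi(g^0)$, where
$$\psi(\lambda)=\min\big(K\lambda,\ 1-(1-\lambda)/K\big)$$
is an increasing bijection of $[0,1]$ with slopes in $[1/K,K]$. Hence $\{g>\psi(\lambda)\}\subset\{g^0>\lambda\}$, and a change of variables gives $G\le K^2\Lambda$ for $g$.

a) Take $\kappa\le K^{-2}$. Then $\|R_t1_A\|\le\|1_A\|$. Integration over level sets gives $\|Rf\|\le\|f\|$ for all $f\ge0$. In particular $\kappa^M\mu R(y)\le\mu(y)$. In the other direction,
$$\mu R(y)\ge\|R1_{\{y\}}\|\ge\|1\|-\|R1_{E\setminus\{y\}}\|\ge\|1\|-\|1_{E\setminus\{y\}}\|\ge\kappa^M\mu(y).$$

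b) Put $F_t(A)=\|1_A\|_{\mu_t}$ if $z\notin A$, and $F_t(A)=\|1\|_{\mu_t}$ if $z\in A$. We claim that for small $\kappa$
$$\int_0^1F_t(\{R_t1_A>\lambda\})\,d\lambda\le F_t(A).$$
This is clear if $z\in A$ or $A=\emptyset$. Otherwise apply (5), using $r=1$ when $\lambda<g(z)$. The integrand of $\Lambda$ is non-decreasing, so the left side minus the right side is at most
$$\sigma\big(\kappa G+\kappa g(z)-(1-g(z))\Lambda\big).$$
Here $1-g(z)\ge\alpha/K$. By (6) it follows that $g(z)\le K\alpha^{-2}(K^2+1)\Lambda$, which proves the claim.

Now set $A_L=E\setminus\{z\}$ and $A_{t-1}=\{R_t1_{A_t}>\lambda_t\}$, with independent uniform $\lambda_t\in[0,1]$. Then $P(z\in A_0)=1-R(z,z)$. The claim and the Lipschitz property give
$$(1-R(z,z))\|1\|_{\mu_1}\le \mathbb E F_1(A_0)\le F_1(A_L)+2w\le\|1\|_{\mu_1}-\kappa^M\alpha+2w .$$
Since $\|1\|_{\mu_1}\le1$, the assertion follows. □

A *$K$-chain at $\beta\ge1$* is a Markov chain whose kernels satisfy $K^{-1}p_\beta\le R_t\le Kp_\beta$. By (3), annealing with inverse temperatures in $[\beta,\beta+1]$ is a $K$-chain, with $K$ depending only on the landscape. Lemma 2.2 a) and (4) show that, for every $K$-chain and every $L$,
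$$R_1\cdots R_L(x,y)\lesssim e^{-\beta(U(y)-U(x))}. \tag{7}$$

### 2.3 Application of the Matrix-Tree Theorem to hitting times

Let $\tau_D\ge0$ be the hitting time of $D$. For $L\ge2$ put
$$a(x,D)=\mathbb E_x(1-1/L)^{\tau_D},$$
computed under $p_\beta$, with $a(x,\emptyset)=0$. The strong Markov property and the existence of a simple path of least ascent give
$$a(x,D)\ge a(x,y)\,a(y,D),\qquad a(x,y)\gtrsim e^{-\beta s(x,y)}. \tag{8}$$

**Lemma 2.3** *For every $K$ there is $L_0\geq 2N$ such that, for $L\ge L_0$, every $K$-chain at $\beta$ satisfies*
$$a(x,D)\lesssim P_x(\tau_D\le L/2)\le P_x(\tau_D\le L)\lesssim a(x,D).$$

**Proof:** Continue the chain with $p_\beta$ after time $L$. For $1\le j\le L/2$ let $a_j$ and $a_j'$ denote $\mathbb E_x(1-j/L)^{\tau_D}$ under $p_\beta$ and under the $K$-chain, respectively.

For a homogeneous kernel $R$, this is the probability of reaching $D$ before being sent to a cemetery $\dagger$, which happens with probability $j/L$ per step. By [FW84, Ch. 6, Lemma 3.3], it equals the total weight of the spanning forests rooted in $D\cup\{\dagger\}$ that lead $x$ to $D$, divided by the total weight of all spanning forests with these roots. Each weight is a product of at most $N$ factors $(1-j/L)R(y,y')$ or $j/L$. Comparing factors gives $a_j\ge(2j)^{-N}a_1$ and, for homogeneous $K$-chains,
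$$K^{-2N}a_j\le a_j'\le K^{2N}a_j .$$

These bounds extend to all $K$-chains. Indeed, consider the map sending $f$ to $1$ on $D$ and to $(1-j/L)\max_RRf$ off $D$, the maximum being over admissible rows. It is a monotone contraction. Its fixed point dominates $a'_j$ and is attained by the homogeneous kernel made of maximizing rows. The minimum is treated in the same way.

Now $P_x(\tau_D\le L)\le4a_1'$. On $\{\tau_D>L/2\}$ we have $(1-j/L)^{\tau_D}\le e^{-(j-1)/2}(1-1/L)^{\tau_D}$. Therefore
$$P_x(\tau_D\le L/2)\ge\big(K^{-2N}(2j)^{-N}-K^{2N}e^{-(j-1)/2}\big)a_1 .$$
Choose an integer $j\ge N$ that makes the bracket positive, and let $L_0=2j$. □

### 2.4 Replacing the starting point

Definition 1.1 is useful only at states where a chain has a fair chance to end the round it began there. The next lemma shows that such states carry a fixed share of every rare flow.

**Lemma 2.4** *For every $K$ there is $c>0$ with the following property. Let $T=R_1\cdots R_L$ come from a $K$-chain at $\beta$, with any $L\ge1$. If $0<T(x,A^c)<c$, then some $z$ satisfies*
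$$T(z,z)\ge c,\qquad\pi_\beta(z)T(z,A)\ge c\,\pi_\beta(x),\qquad\pi_\beta(z)T(z,A^c)\ge c\,\pi_\beta(x)T(x,A^c).$$

**Proof:** Put $m_t=\pi_\beta R_1\cdots R_t$. By Lemma 2.2 a), $m_t\asymp\pi_\beta$. By (4), the reversed kernels
$$R_t^*(y,y')=m_{t-1}(y')R_t(y',y)/m_t(y)$$
form a $K'$-chain for a constant $K'\ge K$. Their product $T^*=R_L^*\cdots R_1^*$ satisfies $\pi_\beta(x)T(x,y)=m_L(y)T^*(y,x)$. Take $L_0$ from Lemma 2.3 for $K'$.

*Case $L\ge L_0$.* For all $x,y$, Lemma 2.3 gives
$$\pi_\beta(x)T(x,y)\lesssim\pi_\beta(y)\,a(y,x). \tag{9}$$
By Lemma 2.2 b) there is $c_1>0$ such that a $K'$-chain, restricted at a holding state $z$ and started there, is at $z$ at any given time with probability at least $2c_1$. By Lemma 2.3 we can fix $\zeta>0$ so that $a(z,D_z)<\zeta$ implies $P_z(\tau_{D_z}\le L)\le c_1$. For such $z$, an unrestricted $K'$-chain started at $z$ is at $z$ at any given time up to $L$ with probability at least $c_1$.

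There is such a $z$ with $a(x,z)\gtrsim1$. To find it, follow a path without ascent from $x$ to a holding state $z_1$. As long as $a(z_i,D_{z_i})\ge\zeta$, choose an entrance point $z_{i+1}$ of $D_{z_i}$ with $a(z_i,z_{i+1})\ge\zeta/N$. This point is holding and has lower energy. The procedure stops within $N$ steps, and (8) applies.

Stopping the reversed chain when it hits $z$, we obtain
$$\pi_\beta(z)T(z,y)\gtrsim\pi_\beta(y)\,a(y,z)\gtrsim\pi_\beta(y)\,a(y,x)\gtrsim\pi_\beta(x)T(x,y).$$
Sum over $A$ and over $A^c$, and note that $T(z,z)\ge c_1$.

*Case $L<L_0$.* There are boundedly many paths of length $L$, and those without ascent have probability at least some $c_2>0$. Let $c\le c_2$. A most probable path from $x$ to $A^c$ then has an uphill step. Let $z$ be the state from which the first one is taken. It is holding and $U(z)\le U(x)$, so $\pi_\beta(z)\gtrsim\pi_\beta(x)$.

Going to $z$ and waiting gives $T(x,z)\ge c_2$, whence $z\in A$. Thus $T(z,A)\ge T(z,z)\ge c_2$. Waiting at $z$ and then following the rest of the path gives $T(z,A^c)\gtrsim T(x,A^c)$. □

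## 3 Convergence of the inhomogeneous algorithm

Put $Q_n(x,y)=P(X_{n+1}=y\mid X_n=x)$, with $Q_n(x,\cdot)=T_n(x,\cdot)$ if $P(X_n=x)=0$. The Markov chain with these kernels has the same one-dimensional laws as the algorithm. We may therefore assume that $(X_n)$ is this chain.

A state is selected if all chains end there, and only if some chain does. Hence
$$C^{-1}T_n(x,y)^p\le Q_n(x,y)\le C\,T_n(x,y). \tag{10}$$
Since one can wait at a holding state, (10) implies that every state has positive probability for all large $n$.

Call round $n$ *abrupt* if $b_{n+1}>b_n+1$. Put $\eta_n=e^{-\delta_0b_n}$ for abrupt rounds and $\eta_n=0$ otherwise. Then $\sum\eta_n<\infty$. Under the three conditions of Definition 1.1,
$$Q_n(x,y)\ge C^{-1}T_n(x,x)^{p-1}T_n(x,y)-C\eta_n\quad\text{for all }x,y, \tag{11}$$
even without the last term. That term is kept for use in Section 3.4.

Sections 3.1–3.3 prove the conclusion of Theorem 1.2 for every Markov chain satisfying (10) and, for large $n$, (11). This gives part a).

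### 3.1 A Lyapunov inequality

Fix a value $u$ of $U$. Put $V=\{U=u\}$ and $E=\{U\ge u\}$, choose $x_0\in V$, and define on $X$
$$\mu_t=\pi_{\beta_t}/\pi_{\beta_t}(x_0)\asymp e^{-\beta_t(U-u)}.$$
For large $t$ these weights are monotone in $t$. They are bounded on $E$ and increase to infinity on $E^c$. Put
$$e_t=\sum_{x\in E}|\mu_t(x)-\mu_{t+1}(x)|,\qquad\varepsilon_n=\eta_n+\sum_{t_n\le t<t_{n+1}}e_t .$$
Then $\sum\varepsilon_n<\infty$, and for large $t$ and $f:X\to[0,1]$,
$$\mu_t(p_{\beta_t}f)=\mu_t(f)\le\mu_{t+1}(f)+e_t. \tag{12}$$
Let $\|f\|_n$ be the norm of $f|_E$ with respect to $\mu_{t_n}|_E$. Put $\gamma_n=0$ if $u=\min U$, and otherwise
$$\gamma_n=\min\Big(1,\sum_{t_n\le t<t_{n+1}}e^{-\beta_td^*}\Big).$$

**Proposition 3.1** *If $\kappa$ is small enough, then for all large $n$ and all $f:X\to[0,1]$ vanishing off $E$,*
$$\|Q_nf\|_n\le\|f\|_{n+1}+C\varepsilon_n-c\,\gamma_n\max_Vf. \tag{13}$$

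**Proof:** By sublinearity and integration over level sets, it suffices to treat $f=1_A$ with $\emptyset\ne A\subset E$.

Let $v_t(x)$ be the probability that a single chain at $x$ at time $t$ is in $A$ at time $t_{n+1}$. Write
$$\mu=\mu_{t_n},\qquad T=T_n,\qquad v=v_{t_n}=T1_A,\qquad h=1-v,\qquad g=Q_n1_A .$$
Let $G,\Lambda$ be the gain and loss of $g$ on $E$. By (12), $\mu_t(v_t)\le\mu(A)+2\varepsilon_n$ throughout the round. Consequently
$$v_t=o(1)\ \text{ on }E^c,\ \text{ uniformly in }t_n\le t\le t_{n+1}, \tag{14}$$
and
$$\Delta:=\mu(A)+2\varepsilon_n-\sum_E\mu v^2\ \ge\ \sum_E\mu vh+\sum_{E^c}\mu v. \tag{15}$$

*Step 1: $\Delta\gtrsim\gamma_n$ if $A$ meets $V$.* We may assume $u>\min U$. Put
$$S_t=\mu_t(v_t^2),\qquad \mathcal D_t=\sum_{x\in X}\mu_t(x)\operatorname{Var}_{p_{\beta_t}(x,\cdot)}(v_{t+1}).$$
By (12), $S_t\le S_{t+1}+e_t-\mathcal D_t$. Summing over the round gives
$$\Delta\ge\mu(A)+2\varepsilon_n-S_{t_n}\ge\sum_t\mathcal D_t .$$
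Let $m>0$ be a lower bound for the weights on $V$. If some $S_t\le m/2$, then $S_{t_n}\le m/2+\varepsilon_n$, so $\Delta\ge m/2$.

Otherwise, for every step $t$ of the round there is $x\in V$ with $v_{t+1}(x)\gtrsim1$. Indeed, the states outside $V$ contribute $o(1)$ to $S_{t+1}$, by (14) and the boundedness of $\mu_{t+1}(v_{t+1})$.

Take a simple path from $x$ inside $\{U\le u+d^*\}$, stopped on entering $E^c$. Its end is holding, so we can make its length even by waiting there. By (14), it has three consecutive states $y',y,y''$ with $|v_{t+1}(y')-v_{t+1}(y'')|\gtrsim1$. Therefore
$$\mathcal D_t\gtrsim\mu_t(y)\min\big(p_{\beta_t}(y,y'),p_{\beta_t}(y,y'')\big)\gtrsim e^{-\beta_td^*},$$
which completes Step 1.

*Step 2: $\Delta\lesssim\Lambda+\varepsilon_n$.* If not, there are a fixed $A$ and a sequence of rounds along which $\Delta>0$ and $\Lambda+\varepsilon_n=o(\Delta)$. We pass to subsequences freely, so that each $h(x)$ converges and the states chosen below do not depend on $n$. Let
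$$B=\{x\in E\mid h(x)\to0\}.$$
By (10) there is $\alpha>0$ with $g\le1-\alpha$ on $E\setminus B$. Thus $\Lambda\ge\alpha(\mu(A)-\mu(B))$, and
$$\Delta\le\sum_B\mu(1-v^2)+o(\Delta)\le2\sum_B\mu h+o(\Delta).$$
So some $x\in B$ has $\mu(x)h(x)\gtrsim\Delta$. In particular $\Delta=o(\mu(x))$. Since $v\ge1/2$ on $B$, (15) also gives
$$\mu(B)=\sum_B\mu v+\sum_B\mu h\le\mu(A)+3\Delta. \tag{16}$$

We claim that some $z$ satisfies
$$\mu(z)v(z)\gtrsim\mu(x),\qquad\mu(z)h(z)\gtrsim\Delta,\qquad T(z,z)\gtrsim1. \tag{17}$$
By (15), the first of these properties already forces $z\in E$ and $h(z)\to0$, that is, $z\in B$.

If the rounds are not abrupt, (17) follows from Lemma 2.4. Suppose they are abrupt. On $E\setminus V$ we have $\mu\lesssim\eta_n=o(\Delta)$. Hence $x\in V$ and $\eta_n=o(h(x))$. If $L_n\le N$, then (3) makes $h(x)$ either $\gtrsim1$ or $O(\eta_n)$, and both are impossible. So $L_n>N$.

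By (14), a single chain started at any $y$ visits $E^c$ during the round with probability at most $2h(y)$. The plateau $\Pi$ of $x$ therefore has no downhill edge, and it contains a holding state $z$. After $N$ steps, the chain from $z$ is at any given point of $\Pi$ with probability $\gtrsim1$. The chain from $x$ is then outside $\Pi$ with probability $O(\eta_n)$. Hence
$$T(x,\cdot)\lesssim T(z,\cdot)+\eta_n,$$
which gives the first two properties in (17).

It follows that $h(z)\to0$. So the chain from $z$ agrees during the round with the chain restricted at $z$, with probability $1-o(1)$. The invariant laws of the restricted kernels are coordinatewise monotone for large $\beta$, so their variation over the round is $o(1)$. Lemma 2.2 b), with $K=1$, now gives $T(z,z)\gtrsim1$. This proves (17).

By (11) and (17), $\mu(z)(1-g(z))\gtrsim\Delta$. By (10), $g(z)\to1$. For $\lambda\ge g(z)$ the set $E\cap\{g>\lambda\}$ is therefore contained in $B\setminus\{z\}$. By (16) and $\Delta=o(\mu(z))$, its mass is at most $\mu(A)-\mu(z)/2$. Thus
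$$\Lambda\ge\tfrac12\mu(z)(1-g(z))\gtrsim\Delta,$$
a contradiction.

*Step 3.* By (10), $g-v\le\min(Cv,h)\lesssim vh$. Using (6), (15) and Step 2, we get
$$G\le\Lambda+C\Delta+2\varepsilon_n\le C_1(\Lambda+\varepsilon_n),$$
where $C_1\ge1$ does not depend on $\kappa$. For $\kappa\le1/(2C_1)$, Lemma 2.1 yields
$$\|g\|_n\le\|1_A\|_{n+1}+2\varepsilon_n-\kappa^M\Lambda/2 .$$
Steps 1 and 2 now give (13). □

### 3.2 Necessary condition for convergence

Suppose that (2) fails, so that $d^*>0$. Choose $x_0$ with $d(x_0)=d^*$ and put $u=U(x_0)$. Let $W$ be the component of $x_0$ in $\{U<u+d^*\}$. Then $W\subset E$, and $W$ contains no global minimum.

Every edge $(x,y)$ leaving $W$ has $\mu_t(x)p_{\beta_t}(x,y)\lesssim e^{-\beta_td^*}$. Apply (12), backwards in $t$, to $1_W$ times the probability that a single chain leaves $W$ before the round ends. Together with (10) this gives
$$\sum_{x\in W}\mu_{t_k}(x)Q_k(x,W^c)\lesssim\varepsilon_k+\sum_{t_k\le t<t_{k+1}}e^{-\beta_td^*}.$$
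For fixed $m$ put
$$f_k(x)=1_W(x)\,P(X_j\notin W\text{ for some }k<j\le m\mid X_k=x).$$
Then $f_m=0$ and $f_k\le Q_kf_{k+1}+1_WQ_k1_{W^c}$. Proposition 3.1 and Lemma 2.1 imply, uniformly in $m$,
$$f_n(x_0)\lesssim\|f_n\|_n\lesssim\sum_{k\ge n}\varepsilon_k+\sum_{t\ge t_n}e^{-\beta_td^*}.$$
Fix $n$ so large that $f_n(x_0)\le1/2$ for all $m$ and $P(X_n=x_0)>0$. Then $P(X_m\in W)\ge P(X_n=x_0)/2$ for all $m\ge n$. Hence $\limsup_mP(X_m\in X_{\min})<1$. □

### 3.3 Sufficient condition for convergence

Assume (2). For each level $u$ the sequence
$$\rho_n=1/n+e^{-\delta_0b_n}+\sum_{k\ge n}\varepsilon_k$$
decreases to zero.

First let $u=\min U$, so that $E=X$. Iterating (13) backwards from $1_{X\setminus X_{\min}}$ gives
$$P(X_m\notin X_{\min}\mid X_n=x)\lesssim\rho_n\qquad(x\in X_{\min},\ m\ge n). \tag{18}$$

Next let $u>\min U$, and put $f_k(x)=P(X_k,\dots,X_m\in E\mid X_k=x)$. On $E$ we have $f_k=Q_kf_{k+1}$. Summing (13) gives
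$$\sum_{k=n}^{m-1}\gamma_k\max_Vf_{k+1}\lesssim1 .$$
By (2), $\sum\gamma_k=\infty$. So for large $m$ some $k\in[n,m)$ has $\max_Vf_{k+1}\le1/n$, and therefore $\|f_{k+1}\|_{k+1}\lesssim\rho_n$. Using (13) between $n$ and $k$ gives $\max_Vf_n\lesssim\rho_n$.

Thus a chain at a non-minimal level at time $n$ later reaches a lower level with probability $1-O(\rho_n)$. Apply the strong Markov property at most $N$ times. From any state at time $n$, the chain reaches $X_{\min}$ with probability tending to one as $n\to\infty$. Now apply (18) at this hitting time, and let first $m$ and then $n$ tend to infinity. This proves convergence and completes Theorem 1.2 a). □

### 3.4 Bounded lengths and convergence for Worst-Wins

Assume $(M_\uparrow)$ and $\sup L_n<\infty$. Merge the rounds into consecutive groups of $7N$, and regard each group as one round. Let $\widetilde Q$ and $\widetilde T$ be the products of the kernels in a group, and let $\beta\geq1$ be its initial inverse temperature.

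Property (10) passes to $\widetilde Q,\widetilde T$. For its lower bound, use a most probable sequence of end states. We prove (11) in the stronger form without the diagonal factor.

If a path without ascent contributes to $\widetilde T(x,y)$, then $\widetilde Q(x,y)\gtrsim1$ by (10). Otherwise $\widetilde T(x,y)\lesssim e^{-\delta_0\beta}$, which settles the abrupt groups.

In the remaining case, $\widetilde T(x,y)\asymp e^{-\beta s}$, where $s>0$ is the ascent of a most probable path. This path visits a holding state. Erase the loops before and after that visit. We obtain a path with fewer than $2N$ steps and ascent at most $s$, which still visits a holding state. Let $z$ be the last holding state on it. In the part after $z$, only the first step can change the energy.

Execute this path with the following timing.

- Before $z$, make every step that is not uphill at once.
- Before $z$, precede every uphill step by waiting until the current round ends, and make it as the last move of the next round.
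- In this way $z$ is reached within $4N$ rounds. Wait there, and make the remaining steps as the last moves of the group.

A round without ascent has selection probability $\gtrsim1$ by (10). Any other round starts at a holding state, contains exactly one uphill step, of height $H$ say, and ends higher than it began. By $(M_\uparrow)$ and the bound on the lengths, its selection probability is $\gtrsim e^{-\beta H}$. Multiplying, we get $\widetilde Q(x,y)\gtrsim\widetilde T(x,y)$.

The conclusion of Theorem 1.2 therefore holds along the multiples of $7N$. Leaving $X_{\min}$ requires an uphill step, so
$$P(X_{n+1}\in X_{\min})\ge P(X_n\in X_{\min})-o(1).$$
Hence the lower and upper limits along all $n$ equal those along the multiples of $7N$. This proves Theorem 1.2 b). □

### 3.5 Failure of the criterion for the other ordinal rules

We prove Theorem 1.3. In each example $X$ is a path, $q$ is simple random walk, $d^*=1$, and the algorithm starts at the left end. In every round it stays there with positive probability. It suffices to show that the probabilities of leaving are summable.

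**Example 3.2** *Let $(M_\uparrow)$ fail and $L_n\le\ell$.* Take the energies $1,2,\dots,2,0$ with $\ell$ twos, and $\beta_t=\ln(t+2)$. Then (2) holds. Every chain that ends away from the left end has energy $2$. So the algorithm can leave only if two chains move, which has probability $O(e^{-2b_n})=O(n^{-2})$.

**Example 3.3** *Let $L_n\uparrow\infty$.* Choose $1\le n_1<n_2<\dots$ with $L_{n_k}\ge2^k$ and $n_{k+1}\ge2n_k$. Put $\alpha_n=1/n_{k+1}$ for $n_k\le n<n_{k+1}$, and $\alpha_n=1/n_2$ for $n<n_1$. Then
$$\sum\alpha_n=\infty,\qquad\sum\alpha_n^2<\infty,\qquad\sum\alpha_n/L_n<\infty .$$
Use $\beta=\ln(L_n/\alpha_n)$ throughout round $n$. This schedule is monotone and satisfies (2).

In round $n$ a chain makes at least one uphill step with probability at most $\alpha_n$, and at least two with probability at most $\alpha_n^2$. By (7), a chain started at energy $1$ ends at energy $2$ with probability $O(\alpha_n/L_n)$.

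If $(M_\downarrow)$ fails, take the energies $1,2,0$. Leaving requires two movers or a chain ending at energy $2$. If $(M_=)$ fails, take $1,2,1,2,0$. Leaving requires one of the same two events, or a chain making two uphill steps. In both cases the probability is $O(\alpha_n^2+\alpha_n/L_n)$. □

### 3.6 Convergence for Best-Wins

We prove Theorem 1.4. For large $n$, round $n$ is a $K$-chain at $b_n$, with $K$ depending only on the landscape. Take $L_0$ from the proof of Lemma 2.4, and define $a$ with $\beta=b_n$ and $L=L_n$.

The energy increases only if every chain ends higher. By (7),
$$Q_n(x,\{U>U(x)\})\lesssim e^{-p\delta_0b_n}=o(e^{-\theta^*b_n}). \tag{19}$$
Fix $u>\min U$, and put $V=\{U=u\}$, $D=\{U<u\}$.

**Lemma 3.4** *For large $n$, $x\in V$ and $y\in V\cup D$ we have $T_n(x,\{y\}\cup D)\gtrsim a(x,y)$.*

**Proof:** By (7), a chain that has entered $D$ ends in $D$ with probability at least $1/2$. Together with Lemma 2.3 and (8), this settles the cases where $y\in D$ or the plateau of $y$ has a downhill edge.

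Otherwise that plateau contains a holding state $z$. It is hit by time $L_n/2$ with probability $\gtrsim a(x,y)$. From then on, the chain restricted at $z$ is at $z$ at time $L_n-N$ with probability $\gtrsim1$, by Lemma 2.2 b). It can then wait and walk to $y$. The unrestricted chain does the same or enters $D$. □

By Lemma 3.4 and (8),
$$J_n(A)\gtrsim e^{-s(A)b_n}\ge e^{-\theta^*b_n}. \tag{20}$$
For bounded lengths, (3) also gives $J_n(A)\lesssim e^{-s(A)b_n}$. This proves the last statement of the theorem.

Let $\emptyset\ne A\subset V$ and $g=Q_n1_A$. If the first chain ends in $A^\downarrow$, the selected state lies in $A^\downarrow$ with probability at least $1/p$. With (10), (19) and (20) this yields
$$\sum_{x\in A}(1-g(x))\asymp J_n(A). \tag{21}$$
For $y\in V\setminus A$, (9) and Lemma 3.4 give
$$g(y)\lesssim\sum_{x\in A}a(x,y)\lesssim J_n(A),\qquad1-g(y)\ge T_n(y,\{y\}\cup D)^p\ge\alpha$$
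for a constant $\alpha\in(0,1)$.

Use the norm of Section 2.1 for counting measure on $V$. The first bound gives $G\lesssim J_n(A)$. By the second, $V\cap\{g>\lambda\}\subset A$ for $\lambda\ge1-\alpha$. Hence $\Lambda\ge\alpha\sum_A(1-g)\gtrsim J_n(A)$.

Choose $\kappa$ small and integrate over level sets. For $f:X\to[0,1]$ vanishing off $V$ we obtain
$$\|Q_nf\|\le\|f\|-cI_n(f),\qquad\max_V|Q_nf-f|\lesssim I_n(f), \tag{22}$$
where $I_n(f)=\int_0^1J_n(\{f>\lambda\})\,d\lambda$ and $J_n(\emptyset)=0$.

*Case 1: $\sum e^{-\theta^*b_n}=\infty$.* By (20), all the series $\sum J_n(A)$ diverge, so we must prove convergence. By (20) and (22),
$$\|Q_nf\|\le(1-ce^{-\theta^*b_n})\|f\| .$$
Fix $H>0$. For large $m$, choose $N$ consecutive intervals of rounds ending at time $m$, on each of which $\sum e^{-\theta^*b_n}$ lies in $[H,H+1]$. Their starting times tend to infinity with $m$.

By (19), the probability that the energy increases anywhere in these intervals is $o(1)$. The probability of remaining at a non-minimal level during a whole interval is $O(e^{-cH})$. As there are at most $N$ levels,
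$$\limsup_mP(X_m\notin X_{\min})\lesssim e^{-cH}.$$
Let $H\to\infty$.

*Case 2: $\sum e^{-\theta^*b_n}<\infty$.* If $\sum J_n(A)<\infty$ for some $A$, then by (21) the chain eventually stays in $A$ with positive probability. So it does not converge.

Suppose that all these series diverge. By (19) and the Borel–Cantelli lemma, $U(X_n)$ is eventually constant almost surely. Put
$$f_n(x)=P(X_k\in V\text{ for all }k\ge n\mid X_n=x).$$
On $V$ we have $f_n=Q_nf_{n+1}$. By (22), $\|f_n\|$ is non-decreasing for large $n$, the series $\sum I_n(f_{n+1})$ converges, and $f_n$ tends to a limit $f$.

If $f\ne0$, let $A$ be the set where $f$ is maximal. Then $\{f_{n+1}>\lambda\}=A$ for all large $n$ and all $\lambda$ in a fixed interval. This gives $\sum J_n(A)<\infty$, a contradiction. So $f=0$, and monotonicity gives $f_n=0$ for large $n$. This holds for every $u>\min U$, so the eventual value of $U(X_n)$ is $\min U$ almost surely. □
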